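\documentclass[10pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]

\newcommand{\di}{\,\mathrm{d}}
\newcommand{\X}{\mathcal X}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LR}{\mathcal R_n}
\newcommand{\pa}[1]{\langle#1\rangle}
\def\1{\mathbf 1}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\bf\Large Empirical Bayes conditional density estimation:\\[3pt] exact rates and adaptation by marginal likelihood}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A conditional density may be smoother in some directions than in others, and its regularity may change across the covariate space. We study how far a Dirichlet process mixture of Gaussian kernels, with predictor-dependent weights and one scalar bandwidth, adapts to these features when its hyper-parameters are chosen from the data. For the prior of Scricciolo (2015) we find the exact exponent of the posterior contraction rate over H\"older classes that are anisotropic in the covariates. It improves on the isotropic rate whenever some covariate is smoother than the roughest direction, but it is not always minimax. We then add the scale of the covariate locations to the hyper-parameters and select them by marginal maximum likelihood. The posterior now attains the anisotropic minimax rate, up to a logarithmic factor, even when the smoothness is spatially inhomogeneous and the density jumps across an unknown polyhedral partition, with different relevant directions on each piece. The results exclude one degenerate case, in which the response is independent of the predictor and distributed according to the base measure. We show that in this case the posterior can be inconsistent.
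\end{abstract}

\section{Introduction}\label{sec:intro}

Covariates can affect the spread, the asymmetry and the number of modes of a response as well as its mean. Estimating the conditional density captures all these effects. The attainable accuracy depends on structure that is seldom known in advance: the smoothness in each direction, the combinations of covariates that matter, and the way both change from one region of the covariate space to another.

Frequentist procedures that adapt to anisotropy are given by \citet{efr}, and \citet{al} and \citet{sart} also cover inhomogeneous smoothness. On the Bayesian side, \citet{np} obtain isotropic rates for finite Gaussian mixtures with normalized kernel weights. Anisotropic rates are obtained by \citet{npel} with one bandwidth per coordinate, and by \citet{sg} with tensor-product splines. More recently, \citet{nsp} remove the logarithmic factor for a squared series prior, and \citet{bnhr} study softmax-gated mixtures when the truth is a finite mixture. Piecewise anisotropic classes have been treated with Bayesian forests by \citet{jr}.

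Infinite mixtures with normalized weights were proposed for regression by \citet{aww}. The work closest to ours is \citet{scr}, which considers a Dirichlet process mixture of this type with one bandwidth and data-driven hyper-parameters. Its main theorem states the rate $n^{-\beta/(2\beta+d)}(\log n)^t$ for $\beta$-H\"older conditional densities of $d$ variables. Its final section observes that this gives only the rate of the roughest direction under anisotropy, suggests several bandwidths as the remedy, and warns that marginal maximum likelihood may fall outside the theory.

We improve this theorem in three ways, always keeping a single bandwidth.
\begin{itemize}
\item For the same prior and a wider range of plug-in estimators, we prove a faster rate under anisotropy and a lower bound with the same exponent (Theorem \ref{th:1}).
\item With one more scalar hyper-parameter, marginal maximum likelihood attains the minimax exponent over piecewise, anisotropic and spatially inhomogeneous classes (Theorem \ref{th:2}). We know of no earlier result of this kind for a Gaussian mixture posterior, with any number of bandwidths.
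\item A non-degeneracy condition, absent from \citet{scr}, is needed even for consistency (Theorem \ref{th:3}).
\end{itemize}
Our proofs do not use the theorem of \citet{scr}. The sieve employed there consists of finite mixtures, which have prior probability zero. Moreover, an atom of tiny mass can dominate once the weights are normalized, so the usual truncation of the Dirichlet process is not available. A large deviation bound on the number of atoms that matter (Lemma \ref{lem:w}) takes its place.

Section \ref{sec:not} fixes notation. Section \ref{sec:main} states and proves the three theorems, and Section \ref{sec:final} discusses their scope. The general tools used in the proofs are established in the Appendix.

\subsection{Notation}\label{sec:not}

The covariate space is $\X=[0,1]^{d_x}$, the response takes values in $\R^{d_y}$, and $d=d_x+d_y$. We write $|B|$ for Lebesgue measure, $\phi_\sigma$ for the $N(0,\sigma^2I)$ density in any dimension, and $\phi=\phi_1$. Given a design distribution $Q$ with density $q$, set
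\[
h_x^2(f,f')=\int\big(\sqrt{f(y|x)}-\sqrt{f'(y|x)}\big)^2\di y,\qquad h^2=\int h_x^2\di Q(x),\qquad \|f-f'\|_1=\iint|f-f'|\di y\di Q .
\]
Recall that $\|f-f'\|_1\le2h(f,f')$. Positive constants $c,C$ may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants, and $a_n\preceq b_n$ means $a_n\le(\log n)^Cb_n$. Statements involving $n$ are meant for large $n$, and ``w.h.p.'' means with probability tending to one under the law of the data. Throughout, $L_n=(\log n)^3$.

\section{Main Results}\label{sec:main}

The data $Z^{(n)}$ are $n$ independent pairs $(X_i,Y_i)$ with law $P_0$ and density $f_0(y|x)q(x)$. Section \ref{sec:rate} treats general plug-in estimators of the hyper-parameters, Section \ref{sec:mml} treats marginal maximum likelihood, and Section \ref{sec:deg} treats the degenerate case.

\subsection{Exact empirical Bayes posterior concentration rates}\label{sec:rate}

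\noindent\emph{Prior law specification.} Fix $c_0,\alpha>0$ and probability measures $\nu$ on $\X$ and $G$ on $\R^{d_y}$. For $\gamma=(b,\lambda,\tau,\rho)$, let $\Pi_\gamma$ be the law of
\begin{equation}\label{eq:prior}
f(y|x)=\sum_{j=1}^\infty p_j(x)\phi_\sigma(y-v_j),\qquad
p_j(x)=\frac{p_je^{-\|x-u_j\|^2/(2\sigma^2)}}{\Psi(x)},
\end{equation}
where $\Psi(x)$ is the sum of the numerators, $u_j=\rho\xi_j$, $v_j=\lambda+\tau\zeta_j$, and, independently,
\[
\sum_jp_j\delta_{(\xi_j,\zeta_j)}\sim\mathrm{DP}(c_0\nu\times G),\qquad\sigma\sim\mathrm{IG}(\alpha,b).
\]
The prior of \citet{scr} is the case $\rho=1$. We denote the laws of $u_j$ and $v_j$ by $\nu_\rho$ and $G_{\lambda,\tau}$. As is well known, the term $\|x\|^2$ cancels in \eqref{eq:prior}, so the weights are a softmax of affine functions with slopes $u_j/\sigma^2$.

Let $\LR(f)=\prod_i(f/f_0)(Y_i|X_i)$ and $m_n(\gamma;B)=\int_B\LR\di\Pi_\gamma$, and write $m_n(\gamma)$ for the integral over the whole space. The empirical Bayes posterior based on an estimator $\hat\gamma_n$ is
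\[
\Pi_{\hat\gamma_n}(B|Z^{(n)})=m_n(\hat\gamma_n;B)/m_n(\hat\gamma_n).
\]
It \emph{contracts at rate $\epsilon_n$} if the mass it gives to $\{h(f,f_0)>\epsilon_n\}$ tends to zero in $P_0^n$-expectation. For an arbitrary fixed $a>0$, we use the ranges
\begin{align*}
\Gamma_n&=\{\gamma:\ e^{-L_n}\le b,\tau\le e^{L_n},\ \|\lambda\|\le e^{L_n},\ 1\le\rho\le e^{L_n}\},\\
K_n&=\{\gamma\in\Gamma_n:\ b\le(\log n)^a,\ (1+\|\lambda\|)/\tau\le(\log n)^a\}.
\end{align*}

Smoothness is measured by $\beta=(\beta_0,\beta_1,\dots,\beta_k)\in(0,\infty)^{k+1}$, $k\ge0$, where $\beta_0$ refers to the response. For multi-indices $i\in\mathbb N_0^k$ and $m\in\mathbb N_0^{d_y}$, put $\pa i=\sum_ji_j/\beta_j$ and $\pa m=\sum_jm_j/\beta_0$.

\begin{dfn}\label{def}
A conditional density $f$ on $[0,1]^k\times\R^{d_y}$ is \emph{$\beta$-smooth}, with measurable envelopes $R,S$ taking values in $[0,\infty]$, if the following holds for some $\tau_0\ge0$. At each $z=(x,y)$ where $f(z)>0$ and $R(z)+S(z)<\infty$, there are numbers $c_{im}$ with $|c_{im}|\le R(z)^{\pa i}S(z)^{\pa m}$ such that
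\[
\bigg|\frac{f(y+\Delta'|x+\Delta)}{f(y|x)}-1-\!\!\sum_{0<\pa i+\pa m<1}\!\!c_{im}\Delta^i\Delta'^m\bigg|
\le\Big(R(z)\sum_{j=1}^k|\Delta_j|^{\beta_j}+S(z)\|\Delta'\|^{\beta_0}\Big)e^{\tau_0\|\Delta'\|^2}
\]
whenever $x+\Delta\in[0,1]^k$ and $\Delta'\in\R^{d_y}$. Put $\bar R(x)^2=\int R^2f\di y$ and $\bar S(x)^2=\int S^2f\di y$. We write
\begin{itemize}
\item $f\in\mathcal C^\beta$ if $\bar R$ and $\bar S$ are square integrable;
\item $f\in\mathcal W^\beta$ if $k\ge1$, $f>0$, $\bar S$ is square integrable and $\sup_{t>0}t^p|\{\bar R>t\}|<\infty$, where $1/p=1/2+(\sum_{j=1}^k1/\beta_j)^{-1}$.
\end{itemize}
\end{dfn}

By Taylor's formula, the locally H\"older densities of \citet{stg}, \citet{np} and \citet{scr}, with envelope $L$ and the moment conditions assumed there, belong to $\mathcal C^{(\beta,\dots,\beta)}$. It suffices to take
\[
R=S=C\Big\{L/f+\sum_{0<|i|<\beta}(|D^if|/f)^{\beta/|i|}\Big\}.
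\]
The class $\mathcal W^\beta$ is modelled on the maximal function spaces of \citet{ds} and is used in Section \ref{sec:mml}.

\subsubsection{Assumptions on the data generating density and on the prior law}

\noindent\textbf{Assumptions on $f_0q$}
\begin{enumerate}
\item[$(i)$] The densities $q$ and $f_0$ are bounded, and $P_0(\|Y\|>t)\lesssim\exp(-t^c)$ for some $c>0$.
\item[$(ii)$] $f_0$ depends on $k\le d_x$ covariates, say the first $k$, and as a function of these and of $y$ it belongs to $\mathcal C^\beta$.
\item[$(iii)$] $P_0\ne Q\times G_{\lambda,\tau}$ for all $\lambda\in\R^{d_y}$ and $\tau>0$.
\end{enumerate}
\noindent\textbf{Assumption on $\Pi_\gamma$}
\begin{enumerate}
\item[$(iv)$] $\nu$ has a density bounded away from zero and infinity on $\X$, and $G$ has a density $g$ with $g(y)\gtrsim\exp(-C\|y\|^C)$.
\end{enumerate}

Assumptions $(i)$ and $(ii)$ are weaker than their counterparts in \citet{scr}. Assumption $(iv)$ drops the upper bound on the tails of $G$, makes the positivity of the base density explicit, and adds an upper bound on the density of $\nu$. Assumption $(iii)$ holds whenever $Y$ is not independent of $X$.

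Put $s_j=1/\beta_j$ for $0\le j\le k$, $s_j=0$ for $k<j\le d_x$, and $s=\max_{j\ge0}s_j$. Define
\begin{equation}\label{eq:D}
D=d_ys_0+\sum_{j=1}^{d_x}s_j,\qquad
\bar D=\min_{r\ge0}\ \max\Big\{2(s-r),\ d_ys+\sum_{j=1}^{d_x}(s_j\vee r)\Big\}.
\end{equation}
The classical minimax rate for smoothness $\beta$ is $n^{-1/(2+D)}$.

\begin{thm}\label{th:1}
Assume $(iv)$ and let $\bar\epsilon_n=n^{-1/(2+\bar D)}$.
\begin{enumerate}
\item[$(a)$] Under $(i)$--$(iii)$, for every estimator with $\hat\gamma_n\in K_n$ w.h.p., the empirical Bayes posterior contracts at rate $\bar\epsilon_n(\log n)^t$ for some constant $t$.
\item[$(b)$] For every $k$ and $\beta$ there is an $f_0$ satisfying $(i)$--$(iii)$ with $q\equiv1$ such that, for every estimator with $\hat\rho_n=1$ and $\hat\gamma_n\in K_n$ w.h.p., and every $\kappa>0$,
\[
P_0^n\,\Pi_{\hat\gamma_n}\big(\|f-f_0\|_1\le n^{-\kappa}\bar\epsilon_n\,\big|\,Z^{(n)}\big)\to0 .
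\]
\end{enumerate}
\end{thm}

The rate of the roughest direction corresponds to $ds$ in place of $\bar D$. We have $D\le\bar D\le ds$, with equality throughout in the isotropic case, and $\bar D<ds$ as soon as $s_j<s$ for some covariate. The exponent is minimax exactly when $s=s_0$ and $2(s_0-\min_{j\ge1}s_j)\le D$. For example, if $d_x=d_y=1$, $\beta_0=1$ and $\beta_1=3$, the rate improves from $n^{-1/4}$ to the minimax rate $n^{-3/10}$ with no change to the prior.

If $d_y=1$ and $k=0$, the exact exponent is
\[
\frac{\beta_0}{2\beta_0+1+d_x/(d_x+2)}.
\]
Irrelevant covariates then have a polynomial cost, so this case of Theorem 2.2 of \citet{scr} does not hold. Note also that $K_n$ allows $\hat b_n$ to be as small as $e^{-(\log n)^3}$, whereas the proof in that paper requires it to exceed a negative power of $\log n$.

The two terms in $\bar D$ have a simple origin. Atoms whose locations $u_j$ differ by about $\sigma^2/l$ produce weights that vary on the scale $l$, so a tight cluster of atoms imitates a larger bandwidth. At accuracy $\epsilon$, the second term counts the atoms needed when the clusters are at most $\epsilon^r$ apart. The first is the prior cost of making all other atoms so light that they do not take over between the clusters.

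\begin{proof}[Proof of part $(a)$]
We build a finite mixture close to $f_0$, and then apply Lemma \ref{lem:ev} and Proposition \ref{prop:num}. Write $\epsilon=\bar\epsilon_n$, so that $n\epsilon^2=\epsilon^{-\bar D}$, and let $r\in[0,s]$ attain the minimum in \eqref{eq:D}. Put
\[
\sigma=\epsilon^s/(2\log n),\qquad1/l_j=\lceil\epsilon^{-(s_j\vee r)}\rceil,\qquad\text{so that}\quad\sigma\log n\le l_j\le\epsilon^r .
\]
Cut $\X$ into boxes $B$ with sides $l_j$ and centres $x_B$. There are at most $n$ of them. Let $z_B(x)=\max_j|x_j-x_{B,j}|/l_j$ and $B^+=\{x\in\X:z_B(x)\le1\}$. Lemma \ref{lem:loc}, applied to the projection of $B^+$ on the first $k$ coordinates, gives
\[
f_B(y|x)=\frac{\sum_i\pi_{Bi}e^{a_{Bi}\cdot(x-x_B)}\phi_\sigma(y-v_{Bi})}{\sum_i\pi_{Bi}e^{a_{Bi}\cdot(x-x_B)}},\qquad\sum_i\pi_{Bi}=1,\quad|a_{Bi,j}|\le\frac{\log n}{l_j}.
\]
The sets $B^+$ have bounded overlap, so $\sum_B\int_{B^+}h_x^2(f_B,f_0)\di Q\lesssim\epsilon^2$.

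Let $f^*$ be the finite mixture of the form \eqref{eq:prior} with atoms $(x_B+\sigma^2a_{Bi},v_{Bi})$ and masses proportional to $\pi_{Bi}\exp(\sigma^2\|a_{Bi}\|^2/2)$. Since $\sigma|a_{Bi,j}|\le1$ and $\sigma\le l_j/2$, the point $x_B+\sigma^2a_{Bi}$ lies in $B$. Expanding the square shows that $f^*(\cdot|x)$ is a convex combination of the $f_B(\cdot|x)$, with coefficients proportional to
\[
w_B(x)=e^{-\|x-x_B\|^2/(2\sigma^2)}\sum_i\pi_{Bi}e^{a_{Bi}\cdot(x-x_B)} .
\]
Let $x\in B_0$ and suppose $z=z_B(x)>1$. The centre $x_{B_0}$ is at least as close to $x$ as $x_B$ in every coordinate. Hence
\[
\log\frac{w_B(x)}{w_{B_0}(x)}\le-\tfrac12(z^2-\tfrac14)(\log n)^2+d_x(z+\tfrac12)\log n\le-\tfrac14(\log n)^2 .
\]
The boxes with $x\notin B^+$ thus have total coefficient at most $1/n$, and convexity of $h_x^2$ gives $h^2(f^*,f_0)\lesssim\epsilon^2$.

The number of atoms is $\preceq\sigma^{-d_y}\prod_jl_j^{-1}\preceq\epsilon^{-\bar D}$. The normalizer of $f^*$ is $\gtrsim w_{B_0}(x)/n$, and so it is at least $e^{-T}$ with $\log n\le T\preceq\epsilon^{-2(s-r)}\le\epsilon^{-\bar D}$. Lemma \ref{lem:ev} yields
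\begin{equation}\label{eq:ev}
\inf_{\gamma\in K_n}m_n(\gamma)\ge\exp\{-n\bar\epsilon_n^2(\log n)^C\}\qquad\text{w.h.p.}
\end{equation}
Proposition \ref{prop:num} with $t_n=2n\bar\epsilon_n^2(\log n)^C$ completes the proof.
\end{proof}

\begin{proof}[Proof of part $(b)$]
Following \citet{cas}, we compare the prior mass of a small ball with \eqref{eq:ev}.

\smallskip\noindent\emph{The true density.} For a small $\varepsilon_0>0$, let $W_j(t)=\varepsilon_0\sum_{m\ge1}m^{-2}2^{-m\beta_j}\cos(2\pi2^mt)$. This function has finite $\beta_j$-H\"older norm. Let $\chi$ be the convolution with itself of a smooth, even, compactly supported density on $\R^{d_y}$. Define densities
\begin{equation}\label{eq:truth}
\varphi(y)\propto\phi(y)+W_0(y_1)\chi(y),\qquad f_0(y|x)=\varphi(y)\Big\{1+\sum_{j=1}^kW_j(x_j)\sin(jy_1)\Big\}.
\end{equation}
Then $\varphi$ is even and $f_0\asymp\phi$. Also $f_0$ is a finite sum of products $F_1(x_j)F_2(y)\phi(y)$, where $F_1$ and $F_2$ have finite H\"older norms of orders $\beta_j$ and $\beta_0$. Expand $F_1$ to order $\beta_j$, and in the term of degree $i$ expand $F_2\phi$ to order $\beta_0(1-i/\beta_j)$. Young's inequality and the bound $\phi(y+\Delta')\le\phi(y)e^{\|y\|^2/16+4\|\Delta'\|^2}$ show that $f_0\in\mathcal C^\beta$, with $R=S=Ce^{\|y\|^2/8}$.

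Assumption $(iii)$ holds if $k\ge1$. If $k=0$, it fails for at most one value of $\varepsilon_0$, because two distinct densities comparable to $\phi$ cannot lie in the same location-scale family. Finally, the Fourier transform of $\chi$ is non-negative, so
\begin{equation}\label{eq:cos}
P_0\cos(2\pi2^mY_1)\gtrsim m^{-2}2^{-m\beta_0},\qquad
\Big|\int\cos(2\pi2^my_1)f(y|x)\di y\Big|\le e^{-4^m\sigma^2},
\end{equation}
where the second bound holds for every mixture \eqref{eq:prior}. Here $Y_1$ is the first coordinate of the response.

\smallskip\noindent\emph{Reduction to a deterministic claim.} We may take $\kappa\le1/2$. Put $\delta_n=n^{-\kappa}\bar\epsilon_n\ge1/n$, $\eta=n^{-\kappa/2}\bar\epsilon_n$ and $t_n=n^{\kappa'}\bar\epsilon_n^{-\bar D}$, with $\kappa'>0$ so small that $t_n=o(\eta^{-\bar D}\wedge n)$.

We claim that, for $\rho=1$ and any $\sigma>0$, a mixture with properties $(a)$ and $(b)$ of Lemma \ref{lem:w} for $t=t_n\vee2N_{\sigma,1}$ satisfies $\|f-f_0\|_1>4\delta_n$.

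Grant the claim, and use the notation of Lemma \ref{lem:grid}. Since $\|f-f_0\|_1=2\iint(f_0-f)^+$, the bound $\|f_\vartheta-f_0\|_1\le\delta_n$ implies $\|f_{\vartheta^*}-f_0\|_1\le4\delta_n$. So, w.h.p., for all $\gamma\in\Gamma_n$ with $\rho=1$,
\[
m_n(\gamma;\|f-f_0\|_1\le\delta_n)\le e^{-n}+e\sum_{\vartheta^*:\,\rho^*=1}\E\big[\LR(f_{\vartheta^*})\1\{\|f_{\vartheta^*}-f_0\|_1\le4\delta_n\}\big].
\]
By the claim and Fubini's theorem, the sum has $P_0^n$-expectation at most $e^{O(L_n)-t_n}$. Markov's inequality and \eqref{eq:ev} give the assertion. To prove the claim, suppose that $\|f-f_0\|_1\le4\delta_n$.

\smallskip\noindent\emph{Step 1: $\sigma\le\eta^{s_0}$.} Otherwise \eqref{eq:cos}, with $2^m\asymp\eta^{-s_0}\log n$, would give $\eta\preceq\delta_n$, which is false. Thus $\sigma\to0$, and Lemma \ref{lem:w}$(c)$ forces $t=t_n$. In particular, the index set $\mathcal J$ of that lemma has $O(t_n)=o(n)$ elements.

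\smallskip\noindent\emph{Step 2: a fixed share of the weight is carried by atoms acting on small sets.} For $i\in\mathcal J$, let $A_i=\{x\in\X:p_i(x)\ge n^{-2}\}$. This set is convex, since $\log p_i(x)$ is concave. Fix $1\le j\le k$. Call $i$ \emph{$j$-wide} if $A_i$ contains two points whose difference $e_i$ has $j$th coordinate $\eta^{s_j}$.

For such an $i$, let $\bar x$ be the midpoint of the two points, $\iota=(\log n)^{-2}$ and $A_i'=(1-\iota)A_i+\iota\bar x$. Then $x\pm\iota e_i/2\in A_i$ for all $x\in A_i'$. By log-concavity,
\begin{equation}\label{eq:shrink}
\int_{A_i'}p_i(x)\di x\ge(1-\iota)^{d_x}n^{-2\iota}\int_{A_i}p_i(x)\di x=(1-o(1))\int_{A_i}p_i(x)\di x .
\end{equation}
Choose a linear combination $\chi_j$ of $\sin y_1,\dots,\sin ky_1$ such that $\int\chi_jf_0\di y=W_j(x_j)$. Put $\mu(x)=\int\chi_jf\di y=\sum_lc_lp_l(x)$, where $|c_l|\le C$. Then $\int|\mu(x)-W_j(x_j)|\di x\lesssim\delta_n$. With $b_l=e_i\cdot(u_l-u_i)/\sigma^2$, we have
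\[
\mu(x+ze_i)=\frac{\sum_lc_lp_l(x)e^{zb_l}}{\sum_lp_l(x)e^{zb_l}},\qquad\sum_lp_l(x)e^{zb_l}=\frac{p_i(x)}{p_i(x+ze_i)} .
\]
Let $x\in A_i'$. Taking $z=\pm\iota/2$ gives $\sum_lp_l(x)e^{\iota|b_l|/2}\le2n^2$. By Jensen's inequality, $\sum_lp_l(x)e^{|zb_l|}=1+o(1)$ on the complex disc $|z|\le(\log n)^{-4}$. On this disc the denominator is therefore $1+o(1)$. It follows that $\mu(x+ze_i)$ is analytic and bounded there, and that $p_i(x+ze_i)\ge p_i(x)/2$ for real $z$.

Choose $M$ with $2^{-M-1}\asymp(n^{-\kappa/4}\eta)^{s_j}$, and put $z_0=2^{-M-1}\eta^{-s_j}\asymp n^{-\kappa s_j/4}$. Let $\nabla^H$ be the forward difference of order $H$ with step $z_0e_i$. For a large fixed $H$, Cauchy's estimate gives
\[
|\nabla^H\mu(x)|\lesssim\{z_0(\log n)^4\}^H=o(1/n),\qquad x\in A_i'.
\]
On $W_j(x_j)$ this operator acts with step $2^{-M-1}$. It annihilates the terms with $m>M$ and multiplies the term $m=M$ by $(-2)^H$. Relative to the amplitude of that term, the remaining ones sum to at most $\sum_{l\ge1}(l+1)^22^{l\beta_j}\sin^H(\pi2^{-l-1})\le1/4$, for $H$ large. Hence
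\[
|\nabla^HW_j|\gtrsim n^{\kappa/4}\delta_n/(\log n)^2\quad\text{on }E_j=\{x\in\X:|\cos(2\pi2^Mx_j)|\ge1/2\}.
\]
Summing over the $j$-wide indices,
\[
\frac{n^{\kappa/4}\delta_n}{(\log n)^2}\sum_i\int_{A_i'\cap E_j}p_i(x)\di x
\lesssim\sum_i\sum_{l=0}^H\int_{A_i'}\big(p_i\,|\mu-W_j|\big)(x+lz_0e_i)\di x\lesssim\delta_n .
\]
Call $i\in\mathcal J$ \emph{narrow} if it is $j$-wide for no $j\le k$. The set $\bigcap_{j\le k}E_j$ has measure $(2/3)^k$. The indices outside $\mathcal J$, and the indices $i\in\mathcal J$ with $x\notin A_i$, have total weight $o(1)$ at every $x$. Together with \eqref{eq:shrink} and the last display, this gives
\begin{equation}\label{eq:narrow}
\sum_{i\text{ narrow}}\int_{A_i}p_i(x)\di x\ge(2/3)^k-o(1).
\end{equation}

\smallskip\noindent\emph{Step 3: $\sigma\lesssim\eta^s$.} Let $\psi(x)=\log\Psi(x)+\|x\|^2/(2\sigma^2)$. Then $0\le\partial_j\psi\le\sigma^{-2}$ and $\sum_l(\partial_jp_l(x))^2/p_l(x)=\partial_j^2\psi(x)$. By the Cauchy--Schwarz inequality, $\sum_l\int_\X|\partial_jp_l|\le1/\sigma$.

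If $i$ is narrow and $j\le k$, every line parallel to the $j$th axis meets $A_i$ in a segment of length at most $\eta^{s_j}<1$. Hence $\int_{A_i}p_i(x)\di x\le n^{-2}+\eta^{s_j}\int_\X|\partial_jp_i|$. Now \eqref{eq:narrow} gives $\sigma\lesssim\eta^{s_j}$, and Step 1 covers $j=0$.

\smallskip\noindent\emph{Step 4: counting.} By \eqref{eq:narrow}, Lemma \ref{lem:w}$(b)$ and Markov's inequality, for a large constant $C$ the set
\[
\bigcup_{i\text{ narrow}}\{(x,y):x\in A_i,\ \|x-u_i\|\le C\sigma\sqrt{t_n},\ \|y-v_i\|\le C\sigma\}
\]
has probability $\gtrsim1$ under $f$, and hence under $f_0$. Since $f_0$ is bounded, its volume is $\gtrsim1$. Define $r\ge0$ by $\eta^r=1\wedge\sigma\sqrt{t_n}$. The volume is $\lesssim t_n\sigma^{d_y}\prod_{j=1}^{d_x}\eta^{s_j\vee r}$, and also $t_n\ge\eta^{2r}/\sigma^2$. With Step 3, these two bounds give $t_n\gtrsim\eta^{-\bar D}$, contrary to the choice of $t_n$.
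\end{proof}

\begin{rmk}
Suppose that $G$ is Gaussian and that $\hat b_n\ge(\log n)^{-a}$ w.h.p. Then part $(a)$ holds without $(iii)$. Indeed, $(iii)$ is used only in Proposition \ref{prop:num}, to discard certain bandwidths below $t_n^{-1/2}$. Take $t_n=n^\kappa$. These bandwidths have prior mass at most $\exp(-n^{\kappa/3})$, so by Lemma \ref{lem:grid} and Fubini's theorem they contribute at most $\exp(-n^{\kappa/4})$ to $m_n(\hat\gamma_n)$ w.h.p. If $(iii)$ fails, $f_0$ is a Gaussian density, and \eqref{eq:ev} holds with $k=0$ and $\beta_0$ arbitrarily large. The posterior then contracts at rate $n^{-1/2+\kappa}$ for every $\kappa>0$.
\end{rmk}

\subsection{Adaptation to local structure by marginal maximum likelihood}\label{sec:mml}

We now select all four hyper-parameters by marginal maximum likelihood. This means any estimator $\hat\gamma_n\in\Gamma_n$ with $m_n(\hat\gamma_n)\ge\frac12\sup_{\Gamma_n}m_n$, a condition from which $f_0$ cancels. See \citet{rs} for a general study of this rule. We also weaken $(ii)$.

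\begin{enumerate}
\item[$(ii')$] $\X$ is partitioned into finitely many polyhedra. On each of them $f_0(y|x)=f(y|Ax)$, where $A$ is an affine map onto $\R^k$ that sends the polyhedron into $[0,1]^k$, and $f\in\mathcal C^\beta\cup\mathcal W^\beta$. The index $\beta_0$ is common, while $k$, $A$, $f$ and $\beta_1,\dots,\beta_k$ may depend on the polyhedron.
\end{enumerate}
Let $D$ now be the largest value of $d_y/\beta_0+\sum_{j=1}^k1/\beta_j$ over the polyhedra. Under $(ii)$ this agrees with \eqref{eq:D}.

\begin{thm}\label{th:2}
Under $(i)$, $(ii')$, $(iii)$ and $(iv)$, the empirical Bayes posterior based on marginal maximum likelihood contracts at rate $n^{-1/(2+D)}(\log n)^t$ for some constant $t$.
\end{thm}

Up to the logarithm, this is the minimax rate for the hardest single piece when the partition, the map $A$ and the smoothness are all known. No continuity is required between pieces. Within a piece, $\mathcal W^\beta$ allows the regularity to deteriorate locally. For instance, if $\beta_1=\dots=\beta_k$, then $\bar R(x)$ may grow like $\|x-x_0\|^{-\beta_1-k/2}$, whereas square integrability allows only powers smaller than $k/2$.

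By Theorem \ref{th:1}$(b)$, the new hyper-parameter cannot be fixed at $\rho=1$ with the others ranging over $K_n$. For $d_x=d_y=1$, $\beta_0=3$ and $\beta_1=1$, that choice gives the exponent $1/4$, while Theorem \ref{th:2} gives $3/10$.

A large $\rho$ has two effects. It makes unwanted atoms near $\X$ rare, and it makes steep softmax weights available. Steep weights were used by \citet{jt} to reproduce a regular grid. We use slopes of different orders of magnitude to reproduce a whole tree of splits, and we choose the tree in the manner of \citet{bs}.

\begin{proof}
Let $\epsilon=n^{-1/(2+D)}$ and $\sigma=\epsilon^{1/\beta_0}$.

\smallskip\noindent\emph{The tree.} Split $\X$ successively along the finitely many hyperplanes that bound the polyhedra. Up to a null set, each resulting cell lies in one polyhedron. Fix a cell, with its $k$, $A$, $f$ and $\beta$. If $k=0$, the cell is a leaf. Otherwise put $D_x=\sum_{j=1}^k1/\beta_j$ and $J=\epsilon^{-D_x}$. Subdivide $[0,1]^k$ recursively, always halving a side for which $l_j^{\beta_j}$ is largest, and pull the splits back by $A$. A box of depth $i$ has volume $2^{-i}$, and $l_j^{\beta_j}\asymp2^{-i/D_x}$ for all $j$. To each leaf $B$ attach the mixture $f_B(y|Ax)$ of Lemma \ref{lem:loc}.

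If $f\in\mathcal C^\beta$, stop at depth $\lceil\log_2J\rceil$. The terms involving $\Theta_B$ in Lemma \ref{lem:loc} then have total integral $O(\epsilon^2)$.

If $f\in\mathcal W^\beta$, split a box of depth $i<\lceil2\log_2n\rceil$ when $\bar R>(2^i/J)^{1/p}$ on more than half of it. This inequality holds on a set of measure $O(J2^{-i})$, so $O(J)$ boxes are split at each depth. There are thus $O(J\log n)$ leaves, and those of maximal depth have total volume $O(1/n)$. Any other leaf $B$, of depth $i$, contains a point where $\bar R\le(2^i/J)^{1/p}$ and $\bar S^2\le3|B|^{-1}\int_B\bar S^2$. Since $2/p=1+2/D_x$,
\[
|B|\inf_B\Theta_B\lesssim J^{-1-2/D_x}+\epsilon^2\int_B\bar S^2 .
\]
The sum of these bounds is $O(\epsilon^2\log n)$.

The image of $Q$ under $A$ has a bounded density. We have therefore built a tree of depth $H=O(\log n)$, with at most $n$ leaves, whose piecewise mixture has squared distance $h^2\lesssim\epsilon^2\log n$ from $f_0$. The total number of terms is $\preceq\epsilon^{-D}$.

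\smallskip\noindent\emph{A single mixture.} To each edge $e$ of the tree attach the affine function $\ell_e$ with unit gradient that vanishes on the splitting hyperplane and is positive on the side selected by $e$. These functions are uniformly bounded on $\X$. For a leaf $B$ reached through the edges $e_1,e_2,\dots$, put
\[
\psi_B=\sum_in^{4(H-i+2)}\ell_{e_i}.
\]
Normalize the coefficients of $f_B$ so that $\sum_i\pi_{Bi}=1$, and define
\[
f^*(y|x)\propto\sum_B\sum_i\pi_{Bi}\exp\{\psi_B(x)+a_{Bi}\cdot Ax\}\,\phi_\sigma(y-v_{Bi}),
\]
where $A$ is the map of the cell containing $B$. All box sides are at least $n^{-2}/2$, so $|a_{Bi}\cdot Ax|\le n^3$ on $\X$.

Outside a set of $Q$-measure $O(1/n)$, a point $x$ is at distance at least $n^{-2}$ from all splitting hyperplanes. Suppose that such an $x$ belongs to the leaf $B$, and that the path to another leaf $B'$ departs from the path to $B$ at step $i$. Then
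\[
\psi_B(x)-\psi_{B'}(x)\ge n^{4(H-i+2)}(2n^{-2}-Cn^{-4})\ge n^6 .
\]
So the leaf $B$ carries weight at least $1-1/n$ at $x$, and $h^2(f^*,f_0)\lesssim\epsilon^2\log n$.

The exponents in $f^*$ are affine in $x$, with slopes of size $\exp\{O((\log n)^2)\}$. Adding a common linear function makes all slopes non-negative and leaves $f^*$ unchanged. A term $\pi e^{a\cdot x}$ corresponds in \eqref{eq:prior} to the location $u=\sigma^2a$ and a mass proportional to $\pi e^{\sigma^2\|a\|^2/2}$. Hence Lemma \ref{lem:ev} applies with $U$ and $T=d_xU^2/(2\sigma^2)$ both of size $\exp\{O((\log n)^2)\}$. At $\gamma_n=(1,0,1,e^{L_n})\in K_n$ the last term in that lemma is $o(1)$. Therefore, w.h.p.,
\[
m_n(\hat\gamma_n)\ge\tfrac12m_n(\gamma_n)\ge\exp\{-n\epsilon^2(\log n)^C\}.
\]
Proposition \ref{prop:num}, which is uniform over $\Gamma_n$, completes the proof.
\end{proof}

\begin{rmk}
The same proof gives the same rate for every plug-in estimator in $K_n$ with $\hat\rho_n=e^{L_n}$. Maximization can thus be avoided by making the base measure very diffuse in the covariates.
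\end{rmk}

\subsection{Inconsistency in the degenerate case}\label{sec:deg}

\begin{thm}\label{th:3}
Let $d_x\ge3$ and $0<\beta_0<(d_x-2)/(4d_x+8)$. Let $Q$ and $\nu$ be uniform, and let $g=f_0(\cdot|x)=\varphi$, with $\varphi$ as in \eqref{eq:truth}. Then, for every fixed $\gamma=(b,0,1,1)$ and every $\delta>0$,
\[
P_0^n\,\Pi_\gamma\big(\|f-f_0\|_1\le2-\delta\,\big|\,Z^{(n)}\big)\to0 .
\]
\end{thm}

The density $\varphi$ is positive, $\beta_0$-H\"older and proportional to $\phi$ outside a compact set. The example therefore meets all the assumptions of Theorem 2.1 of \citet{scr}, and that theorem needs a further condition such as $(iii)$. The mechanism is the one found by \citet{bsw}: densities far from the truth can average to a good predictive law. Here a small bandwidth gives almost every observation its own atom, whose location is drawn from the true distribution.

\begin{proof}
Put $\sigma_n=n^{-1/(2\beta_0+1)}$. We first show that $m_n(\gamma)\ge e^{-C/\sigma_n}$ w.h.p. Let $\sigma\in[\sigma_n,2\sigma_n]$, an interval of prior mass at least $e^{-C/\sigma_n}$. Keeping only the terms with distinct labels, and writing $\E$ for expectation over the Dirichlet process,
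\[
\E\prod_if(Y_i|X_i)\ge\pi_\sigma\prod_i(\varphi*\phi_\sigma)(Y_i),\qquad\pi_\sigma=\E\sum_{j_1,\dots,j_n\text{ distinct}}\ \prod_ip_{j_i}(X_i).
\]
We have $\varphi*\phi_\sigma\gtrsim\varphi$ and $|\varphi*\phi_\sigma-\varphi|\lesssim\sigma^{\beta_0}e^{\|y\|^2/8}\varphi$. Hence $\int\varphi^2/(\varphi*\phi_\sigma)\le1+C\sigma^{2\beta_0}$. Since $n\sigma_n^{2\beta_0}=1/\sigma_n$, the inequalities of Jensen and Markov show that the prior average of $\prod_i(\varphi*\phi_\sigma/\varphi)(Y_i)$ over $[\sigma_n,2\sigma_n]$ is at least $e^{-C/\sigma_n}$ w.h.p.

To bound $\pi_\sigma$, let $\ell=\sigma_n^{2/(d_x+2)}$ and $r=\ell\log n$. Let $I$ be the set of $i$ such that another design point lies within $2r$ of $X_i$. Its expected size is $\lesssim n^2r^{d_x}$, which by the condition on $\beta_0$ is at most $n^{-c}/\sigma_n$.

Represent the Dirichlet process as a normalized gamma process, and cut $\X$ into cubes of side $\asymp\ell$. A $\mathrm{Gamma}(a)$ variable is below $e^{-t}$ with probability at most $2e^{-at}$. So, with probability at least $1/2$, the total mass is at most $n$ and every cube has mass at least $\exp(-C\ell^{-d_x}\log n)$. Note that $\ell^{-d_x}=\ell^2/\sigma_n^2$.

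On this event, add for each $i\in I$ an atom with mass in $[1,2]$ at distance at most $\sigma$ from $X_i$. It has weight $\gtrsim1/n$ at $X_i$. After these additions, the atoms farther than $r$ from any given $x$ have total weight at $x$ at most
\[
3n\exp\{-r^2/(8\sigma_n^2)+C\ell^2\sigma_n^{-2}\log n\}\le n^{-2}.
\]
If each $i\in I$ takes its added atom, and each $i\notin I$ takes an atom within $r$ of $X_i$, all labels are distinct.

We now use the Mecke formula \citep[Theorem 4.4]{lp}. For a Poisson process $\Xi$ with intensity $\mu$, it states that the expected sum of $F(w,\Xi)\ge0$ over $m$-tuples $w$ of distinct points equals $\int\E F(w,\Xi+\sum_i\delta_{w_i})\di\mu^m(w)$. It gives $\pi_\sigma\ge\frac14(c\sigma^{d_x}/n)^{\#I}$, which is at least $e^{-1/\sigma_n}$ w.h.p., uniformly in $\sigma\in[\sigma_n,2\sigma_n]$. The lower bound on $m_n(\gamma)$ follows.

For the numerator, put $\bar\sigma=n^\kappa\sigma_n$. Since $2d_x/(d_x+2)>1$, we can take $\kappa>0$ so small that $N_{\bar\sigma,1}\ge n^\kappa/\sigma_n$. By Lemma \ref{lem:w}$(c)$, the set $\{\sigma<\bar\sigma,\ \|f-f_0\|_1\le2-\delta\}$ has prior mass at most $3\exp(-n^\kappa/\sigma_n)$.

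For $\sigma\ge\bar\sigma$, use \eqref{eq:cos} with $2^m\asymp(\log n)/\bar\sigma$. The empirical mean of $\cos(2\pi2^my_1)$ exceeds half its $P_0$-expectation w.h.p. By Hoeffding's inequality, under any mixture with $\sigma\ge\bar\sigma$ this event has probability at most $\exp\{-n\bar\sigma^{2\beta_0}/(\log n)^C\}\le\exp(-n^c/\sigma_n)$.

Fubini's theorem and Markov's inequality now give $m_n(\gamma;\|f-f_0\|_1\le2-\delta)\le\exp(-n^c/\sigma_n)$ w.h.p., which is negligible compared with $m_n(\gamma)$.
\end{proof}

\section{Final Remarks}\label{sec:final}

In a mixture with normalized weights, the covariate locations act as slopes, and they can set the resolution in each direction and in each region. One bandwidth is therefore enough for the adaptation in Theorem \ref{th:2}. Within $K_n$, the hyper-parameter that can change the worst-case exponent is the scale $\rho$ of these locations. When $\rho=1$, no choice of $b$, $\lambda$ or $\tau$ improves it.

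The results have some limits. They are stated for a fixed $f_0$, the logarithmic powers are not optimized, and Theorem \ref{th:1}$(b)$ identifies only the polynomial exponent. The response has a single smoothness index, because the kernel in $y$ is spherical. We have kept $c_0$ and $\alpha$ fixed, and we have not addressed the computation of $\hat\gamma_n$.

\appendix
\setcounter{section}{1}\setcounter{thm}{0}\setcounter{equation}{0}
\section*{\centering APPENDIX}

Assumptions $(i)$ and $(iv)$ are in force. Let $V_n\ge\log n$ be a power of $\log n$ such that $P_0(\|Y\|_\infty>V_n)\le n^{-2}$, and put $\mathcal Z_n=\X\times[-V_n,V_n]^{d_y}$. The event $\Omega_n$ that all observations lie in $\mathcal Z_n$ holds w.h.p. For $\vartheta=(\sigma,\lambda,\tau,\rho)$, write $f_\vartheta$ for the density \eqref{eq:prior}, viewed as a function of $(p_j,\xi_j,\zeta_j)_{j\ge1}$. Expectation over these variables is denoted by $\E$. Put
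\[
N_{\sigma,\rho}=(\sigma^2\rho^{d_x})^{-d_x/(d_x+2)} .
\]

\begin{lem}\label{lem:w}
There is a constant $K$ with the following property. For $\sigma>0$, $\rho\ge1$ and $t\ge1+\log\rho+N_{\sigma,\rho}$, with probability at least $1-3e^{-t}$ over $(p_j,\xi_j)_{j\ge1}$:
\begin{enumerate}
\item[$(a)$] some set $\mathcal J$ of at most $Kt$ indices satisfies $\sup_{x\in\X}\sum_{j\notin\mathcal J}p_j(x)\le e^{-t}$;
\item[$(b)$] $\int_\X\sum_jp_j(x)\|x-u_j\|^2\di x\le K\sigma^2\rho^{d_x}t$.
\end{enumerate}
Moreover,
\begin{enumerate}
\item[$(c)$] $\|f-f_0\|_1\to2$ as $\sigma\to0$, uniformly over the mixtures that satisfy $(a)$ and $(b)$ with $\rho=1$ and $t=2N_{\sigma,1}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $P=\sum_jp_j\delta_{u_j}$ and $a_B=c_0\nu_\rho(B)$. Put $\ell=\rho\wedge(\sigma^2\rho^{d_x})^{1/(d_x+2)}$ and $r_m=\rho\wedge\{(1+\sqrt{d_x})^m(1\vee\ell)\}$. Define shells $S_0=[0,r_0]^{d_x}$ and $S_m=[0,r_m]^{d_x}\setminus[0,r_{m-1}]^{d_x}$. Cut $S_0\cup S_1$ into congruent cubes with side in $[\ell/2,\ell]$. These cubes and the non-empty shells with $m\ge2$ are called cells. They partition $[0,\rho]^{d_x}$, and their number is $\lesssim1+\ell^{-d_x}+\log\rho\lesssim t$. For a cube, $a_B\asymp(\ell/\rho)^{d_x}$ and $a_B\ell^2/\sigma^2\lesssim1$.

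The \emph{neighbours} of a cube are the cubes within distance $\sqrt{d_x}\,\ell$ of it. The only neighbour of the shell $S_m$, $m\ge2$, is $S_{m-2}$. We claim that for every $x\in\X$ and every point $u$ of a cell $B$, some neighbour $B'$ of $B$ satisfies
\begin{equation}\label{eq:nb}
\sup_{u'\in B'}\|x-u'\|^2\le\|x-u\|^2+d_x\ell^2\,\1\{B\text{ is a cube}\}.
\end{equation}
For a cube, move from $u$ towards $x$ by the distance $\|x-u\|\wedge\sqrt{d_x}\,\ell$, and let $B'$ be the cube reached. For a shell, $\|x-u\|\ge r_{m-1}-1\ge\sqrt{d_x}\,r_{m-2}\ge\|x-u'\|$. This proves \eqref{eq:nb}.

For disjoint sets $B_1,\dots,B_M$ of positive base measure, the Dirichlet moment formula gives
\[
\E\prod_iP(B_i)^{-a_{B_i}/2}=\frac{\Gamma(c_0)}{\Gamma(c_0-\sum_ia_{B_i}/2)}\prod_i\frac{\Gamma(a_{B_i}/2)}{\Gamma(a_{B_i})}\le C^M .
\]
Apply this to the cubes, and separately to the non-empty shells with $m\ge0$. With probability at least $1-2e^{-t}$, both families satisfy
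\begin{equation}\label{eq:dir}
\sum_Ba_B\log\{1/P(B)\}\le Ct .
\end{equation}

Condition on the masses of the cubes and shells. The restriction of $P$ to a cell need not be independent of $P(S_0)$ when a cube straddles $S_0$ and $S_1$, so we split such a cube into its two parts, condition on their masses too, and treat each part as a cell with the neighbours of the cube. This at most doubles the number of cells. The normalized restrictions of $P$ to the cells are now independent Dirichlet processes with precisions $a_B$. Put
\[
T_B=t+\frac{d_x\ell^2}{2\sigma^2}\1\{B\subseteq S_0\cup S_1\}+\max_{B'\text{ neighbour of }B}\log\{1/P(B')\}.
\]
In each cell, keep the stick-breaking atoms until the remaining fraction of its mass is at most $e^{-T_B}$. By \eqref{eq:nb}, for $u\in B$ we have $e^{-\|x-u\|^2/(2\sigma^2)}\le e^{T_B-t}\Psi(x)$. So the atoms discarded from $B$ have total weight at most $P(B)e^{-t}$ at every $x\in\X$.

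If $V\sim\mathrm{Beta}(1,a_B)$, then $-\log(1-V)$ is exponential with rate $a_B$. The number of atoms kept is thus the number of cells plus a Poisson variable with mean $\sum_Ba_BT_B$. Each set $B'$ is a neighbour of boundedly many cells $B$, and $a_B\lesssim a_{B'}$ for these. By \eqref{eq:dir} the mean is $O(t)$, and a Chernoff bound proves $(a)$.

Let $x$ lie in the cube $B$. Since $\sum_jp_j(x)e^{\|x-u_j\|^2/(2\sigma^2)}=1/\Psi(x)$, Jensen's inequality gives
\[
\sum_jp_j(x)\|x-u_j\|^2\le2\sigma^2\log\{1/\Psi(x)\}\le d_x\ell^2+2\sigma^2\log\{1/P(B)\}.
\]
Integrate, and use \eqref{eq:dir}, $|B|\asymp\rho^{d_x}a_B$ and $\ell^2\le\sigma^2\rho^{d_x}N_{\sigma,\rho}$. This proves $(b)$.

For $(c)$, consider $\bigcup_{j\in\mathcal J}\{\|x-u_j\|\le M\sigma\sqrt t,\ \|y-v_j\|\le M\sigma\}$. This set has probability at least $1-e^{-t}-C/M^2$ under $fq$. Its volume is $\lesssim M^d\sigma^{d_y}$, because $t(\sigma\sqrt t)^{d_x}\asymp1$. Take $M=\log(1/\sigma)$ and recall that $f_0q$ is bounded.
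\end{proof}

The next lemma moves the dependence on the hyper-parameters into the likelihood. This device is due to \citet{prs} and \citet{drrs}.

\begin{lem}\label{lem:grid}
W.h.p., $\sup_{\gamma\in\Gamma_n}m_n(\gamma;\sigma\notin[e^{-2L_n},n])\le e^{-n}$. On the set of $\vartheta$ with $\sigma\in[e^{-2L_n},n]$ and $(1,\lambda,\tau,\rho)\in\Gamma_n$, there is a map $\vartheta\mapsto\vartheta^*$ with $e^{O(L_n)}$ values such that $\sigma^*\ge\sigma$, $1\le\rho^*\le\rho$ and, for every realization of the Dirichlet process,
\[
p_j(x)\le2p_j^*(x)\ \text{ on }\X,\qquad f_\vartheta\le e^{1/n}f_{\vartheta^*}\ \text{ on }\mathcal Z_n .
\]
Here $p_j^*(x)$ are the weights of $f_{\vartheta^*}$.
\end{lem}

\begin{proof}
The likelihood is at most $\sigma^{-nd_y}$. If $\sigma<e^{-2L_n}$, the $\mathrm{Gamma}(\alpha)$ variable $z=b/\sigma$ exceeds $e^{L_n}$, and $1/\sigma\le z^2$. The likelihood integrated over the excluded bandwidths is therefore at most
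\[
n^{-nd_y}+C\int_{e^{L_n}}^\infty z^{2nd_y+\alpha-1}e^{-z}\di z\le2n^{-nd_y}.
\]
Since $P_0^n[\1_{\Omega_n}/\prod_if_0(Y_i|X_i)]\le(2V_n)^{nd_y}$, the first assertion follows.

Round $\lambda$, $\tau$ and $\rho$ to within $e^{-40L_n}$, with $\rho$ rounded down. Choose $\sigma^*$ in a geometric grid so that $(\sigma^*/\sigma)^2-1\in[e^{-10L_n},3e^{-10L_n}]$. Each exponent $\|x-\rho\xi_j\|^2/(2\sigma^2)$ changes by $O(e^{-4L_n})$, which controls the weights.

For $(x,y)\in\mathcal Z_n$ we have $y-v_j^*=(\tau^*/\tau)(y-v_j)+O(e^{-38L_n})$, uniformly in $\zeta_j$. Apply $\|w+w'\|^2\le(1+\eta)\|w\|^2+(1+1/\eta)\|w'\|^2$ with $\eta=e^{-11L_n}$. This gives $\|y-v_j^*\|^2/\sigma^{*2}\le\|y-v_j\|^2/\sigma^2+e^{-L_n}$, which controls the kernels.
\end{proof}

\begin{prop}\label{prop:num}
Assume $(iii)$, and let $L_n^2\le t_n=o(n)$. There is a constant $M$ such that, w.h.p.,
\[
\sup_{\gamma\in\Gamma_n}m_n\big(\gamma;\ h^2(f,f_0)>Mt_nL_n/n\big)\le e^{-t_n}.
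\]
\end{prop}

\begin{proof}
Fix a large constant $A$. Call a grid point $\vartheta^*$ \emph{dense} if $N_{\sigma^*,\rho^*}>At_n$, and \emph{sparse} otherwise. By Lemma \ref{lem:grid}, we need only consider bandwidths in $[e^{-2L_n},n]$, and $\LR(f_\vartheta)\le e\LR(f_{\vartheta^*})$ on $\Omega_n$.

\smallskip\noindent\emph{Dense points.} There are $\delta>0$ and finitely many compactly supported Lipschitz functions $\chi$, with values in $[0,1]$, such that for each $(\lambda,\tau)$ one of them satisfies $|P_0\chi-(Q\times G_{\lambda,\tau})\chi|\ge6\delta$. Otherwise a diagonal argument would give a sequence $Q\times G_{\lambda_m,\tau_m}$ converging weakly to $P_0$. Tightness bounds $\lambda_m$ and $\tau_m$, and $\tau_m$ stays away from zero because $Y$ has a density. A limit point would then contradict $(iii)$.

Let $E_n$ be the event that the empirical means of these functions are all within $\delta$ of their $P_0$-expectations. It holds w.h.p. Fix a dense point, drop the asterisks, put $N=N_{\sigma,\rho}$, and take the corresponding $\chi$. Note that $\sigma\le N^{-1/2}$. With $\chi^\circ(x,v)=\chi(x,v)-\int\chi(x,\cdot)\di G_{\lambda,\tau}$,
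\[
\iint\chi f_\vartheta\di y\di Q-(Q\times G_{\lambda,\tau})\chi=\sum_j\int p_j(x)\chi^\circ(x,v_j)\di Q(x)+O(\sigma).
\]
Condition on $(p_j,\xi_j)_{j\ge1}$ satisfying Lemma \ref{lem:w}$(b)$ with $t=2N$. The bound there equals $2KN^{-2/d_x}$. So for a large $C$, the parts of the integrals where $\|x-u_j\|>CN^{-1/d_x}$ sum to at most $\delta$ in absolute value.

The remaining parts are independent centred functions of the $v_j$. They are bounded by numbers $w_j$ with $\sum_jw_j\le1$ and $\max_jw_j\lesssim1/N$. By Hoeffding's inequality, their sum exceeds $\delta$ in absolute value with probability at most $2e^{-cN}$. When it does not, the mean of $\chi$ under $f_\vartheta q$ differs from $P_0\chi$ by at least $3\delta$, and $E_n$ has probability at most $e^{-cn}$ under $f_\vartheta q$. For $A$ large we obtain
\[
P_0^n\big[\1_{E_n}\E\LR(f_\vartheta)\big]\le3e^{-2N}+2e^{-cN}+e^{-cn}\le e^{-2t_n}.
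\]
Summing over the grid, the dense points contribute $o(e^{-t_n})$ w.h.p.

\smallskip\noindent\emph{Sparse points.} Apply Lemma \ref{lem:w}$(a)$ at $\vartheta^*$ with $t=2At_n$. By Fubini's theorem and summation over the grid, the realizations for which it fails contribute $o(e^{-t_n})$ w.h.p. For all other realizations, $f_\vartheta$ belongs to the set $\mathcal F_n$ of mixtures with $\sigma\in[e^{-2L_n},n]$ and $u_j\in[0,e^{L_n}]^{d_x}$ in which at most $2KAt_n$ fixed atoms carry weight at least $1-2e^{-t_n}$ at every $x$.

Modify a member of $\mathcal F_n$ as follows. Delete the other atoms, and project the $v_j$ onto $[-n^2,n^2]^{d_y}$. Write the weights as a softmax with largest intercept zero, so that the slopes have coordinates at most $e^{5L_n}$, and raise every intercept below $-e^{6L_n}$ to that value. These changes alter the density by $o(n^{-3})$ uniformly on $\mathcal Z_n$. The result is an $e^{O(L_n)}$-Lipschitz function of $O(t_n)$ parameters of size $e^{O(L_n)}$. Hence $\mathcal F_n$ can be partitioned into $e^{O(t_nL_n)}$ sets of diameter at most $n^{-3}$ in the supremum norm on $\mathcal Z_n$.

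In each of these sets that contains one, pick an $f$ with $nh^2(f,f_0)>Mt_nL_n$. Then
\[
P_0^n\Big[\1_{\Omega_n}\prod_i\Big(\frac{f+n^{-3}}{f_0}\Big)^{1/2}(Y_i|X_i)\Big]\le\Big(1-\frac{h^2(f,f_0)}2+\frac1n\Big)^n\le e^{1-Mt_nL_n/2}.
\]
For $M$ large, a union bound shows that w.h.p. $\LR(f)\le e^{-2t_n}$ for all $f\in\mathcal F_n$ with $nh^2(f,f_0)>Mt_nL_n$. This bound does not involve $\gamma$, and the proof is complete.
\end{proof}

The following lemma is a local form of the corrected convolutions of \citet{krv} and \citet{stg}. Its discretization step is the moment matching of \citet{gv}.

\begin{lem}\label{lem:loc}
Let $f$ be $\beta$-smooth, let $B\subseteq[0,1]^k$ be a box with sides $l_j$, and let $\sigma$ be small enough. Put $\delta=\max_jl_j^{\beta_j}$, with $\delta=0$ if $k=0$, and $\Theta_B=\delta^2\bar R^2+\sigma^{2\beta_0}\bar S^2$. There is a mixture
\[
f_B(y|x)=\frac{\sum_i\pi_ie^{a_i\cdot x}\phi_\sigma(y-v_i)}{\sum_i\pi_ie^{a_i\cdot x}},\qquad\pi_i>0,\quad|a_{i,j}|\le\frac{\log n}{l_j},\quad\|v_i\|_\infty\le2V_n,
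\]
with $\preceq\sigma^{-d_y}$ terms, such that for all $x\in B$
\[
h_x^2(f_B,f)\lesssim\Theta_B(x)+\frac1{|B|}\int_B\Theta_B+\frac1n+\int_{\|y\|_\infty>V_n}f(y|x)\di y .
\]
If $f>0$, the first two terms can be replaced by $\inf_B\Theta_B$. The constants do not depend on $B$, $\sigma$ or $n$.
\end{lem}

\begin{proof}
\emph{A continuous mixture.} Let $w$ be the increasing coordinatewise affine map of $B$ onto $[0,1]^k$. Let $\omega,\omega'$ be independent standard normal vectors in $\R^k$ and $\R^{d_y}$, with expectation $\mathrm E$. Fix an integer $M\ge\max_j\beta_j$, and consider polynomials of degree at most $M$ in each variable.

Take nodes $x_l\in B$ with $w(x_l)=w^\circ+l/(2M)$, $l\in\{0,\dots,M\}^k$. By averaging, we can choose $w^\circ\in[0,1/2]^k$ so that $\sum_l\Theta_B(x_l)\lesssim|B|^{-1}\int_B\Theta_B$. Gaussian convolution is a bijection of the space of polynomials. So there are polynomials $\Lambda_l$, with bounded coefficients, such that the functions $\mathrm E\Lambda_l(\cdot+\omega)$ form the Lagrange basis at the points $w(x_l)$. For the same reason there are numbers $b_m$, $m\in\{0,\dots,M\}^{d_y}$, with $\sum_mb_m\mathrm EP(\omega'+m)=P(0)$ for every polynomial $P$. Note that $\sum_l\Lambda_l=1$ and $\sum_mb_m=1$. Define
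\[
F(a,v)=\sum_{l,m}\Lambda_l(a)\,b_m\,f(v+\sigma m|x_l),\qquad\tilde f(y|x)=\mathrm EF^+(w(x)+\omega,\,y+\sigma\omega').
\]
With $F$ in place of $F^+$, this operator reproduces polynomials in $(x,y)$.

Fix $x,x^*\in B$ and $z=(x^*,y)$ with $f(z)>0$, and put $\theta=\theta(z)=\delta R(z)+\sigma^{\beta_0}S(z)$. We may assume that $\theta$ is finite. For $x'\in B$ and $e\in\R^{d_y}$, Definition \ref{def} writes $f(y+\sigma e|x')/f(z)-1$ as a finite sum of monomials plus a remainder. Each monomial is bounded by $\theta^\kappa(1+\|e\|)^M$ for some $\kappa\in(0,1)$, and the remainder by $C\theta(1+\|e\|)^Me^{\tau_0\sigma^2\|e\|^2}$.

Let $\mathcal N=C(1+\|\omega\|+\|\omega'\|)^Ce^{\|\omega'\|^2/8}$, which is square integrable against any polynomial weight. Young's inequality gives $\theta^\kappa t\le\eta+C_\eta\theta t^{1/\kappa}$ for all $t,\eta>0$. Taking $\eta$ small, we obtain
\begin{equation}\label{eq:pos}
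F(w(x)+\omega,y+\sigma\omega')\ge f(z)(\tfrac12-\theta\mathcal N),\qquad f(y-\sigma(\omega'+m)|x')\ge f(z)(\tfrac12-\theta\mathcal N).
\end{equation}
Thus $\mathrm EF^-\lesssim\theta f(z)$. Reproduction of polynomials gives $|\mathrm EF-f(y|x)|\lesssim\theta f(z)$, and so $|\tilde f-f|(y|x)\lesssim\theta f(z)$.

If $\theta$ is below a small constant, then $f(y|x)\ge f(z)/2$, and we use $(\tilde f^{1/2}-f^{1/2})^2\le(\tilde f-f)^2/f$. Otherwise we use $(\tilde f^{1/2}-f^{1/2})^2\le|\tilde f-f|$. In both cases
\begin{equation}\label{eq:pt}
(\tilde f^{1/2}-f^{1/2})^2(y|x)\lesssim\theta(x^*,y)^2f(y|x^*).
\end{equation}
If $f>0$, integration gives $h_x^2(\tilde f,f)\lesssim\inf_B\Theta_B$.

In general, use \eqref{eq:pt} with $x^*=x$ on the set where $f(y|x)>0$. Suppose that $f(y|x)=0$ and that $f(z')>0$ at $z'=(x_l,y+\sigma(\omega'+m))$. The second inequality in \eqref{eq:pos}, based at $z'$, forces $2\theta(z')\mathcal N\ge1$, so that $f(z')\le4\mathcal N^2\theta(z')^2f(z')$. Inserting this in $F$ and integrating gives $\int_{\{f(y|x)=0\}}\tilde f\di y\lesssim\sum_l\Theta_B(x_l)$. Hence $h_x^2(\tilde f,f)$ is bounded by a multiple of the first two terms in the statement.

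\smallskip\noindent\emph{Truncation.} We have $\tilde f(y|x)=\iint\phi(w(x)-a)\phi_\sigma(y-v)F^+(a,v)\di a\di v$. Restrict the integral to $\|a\|_\infty\le\log n$ and $\|v\|_\infty\le2V_n$, and call the result $\tilde f_1\le\tilde f$. Since $\int|F(a,v)|\di v$ grows at most polynomially in $a$, Gaussian tails give $\int_{\|y\|_\infty\le V_n}(\tilde f-\tilde f_1)\di y\le1/n$. For the other $y$, use $(\tilde f_1^{1/2}-f^{1/2})^2\le\tilde f+f\le2(\tilde f^{1/2}-f^{1/2})^2+3f$.

\smallskip\noindent\emph{Discretization.} The truncated mixing measure has mass $\preceq1$. Cut its support into $\preceq\sigma^{-d_y}$ unit cubes in the variables $(a,v/\sigma)$. Let $H=\lceil\log n\rceil$. By Carath\'eodory's theorem, its restriction to each cube can be replaced by at most $H^{k+d_y}+1$ atoms with the same moments of total degree less than $H$.

The $j$th derivative of the univariate $\phi$ has supremum and $L^1$ norms at most $\sqrt{j!}$. By Taylor's formula, the change in $L^1(\mathrm dy)$ is $\preceq\sum_{|i|=H}(i!)^{-1/2}\le C^H/\sqrt{H!}\le n^{-2}$, uniformly in $x$.

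Finally, normalize in $y$, which at most doubles $h_x$. Since $\phi(w-a)\propto e^{a\cdot w-\|a\|^2/2}$, the result has the stated form. If the mixing measure is zero, the bound just proved is $\gtrsim1$, and any single kernel will do.
\end{proof}

\begin{lem}\label{lem:ev}
For each $n$, let $f^*$ be a non-random mixture of the form \eqref{eq:prior} with $N\le n$ atoms in $[0,U]^{d_x}\times[-2V_n,2V_n]^{d_y}$, masses summing to one, and bandwidth $\sigma_*\in[1/n,1]$. Suppose that its normalizer is at least $e^{-T}$ on $\X$, where $T\ge\log n$. Then w.h.p., simultaneously for all $\gamma\in K_n$ with $\rho\ge U$,
\[
-\log m_n(\gamma)\le(\log n)^C\{N+1/\sigma_*+nh^2(f^*,f_0)\}+CT\min\{1,(\sqrt T/\rho)^{d_x}\}.
\]
\end{lem}

\begin{proof}
Write $h=h(f^*,f_0)$. Call an observation \emph{bad} if $f^*<f_0/4$ there. This has probability at most $4h^2$, so w.h.p. at most $(1+nh^2)\log n$ observations are bad. For each bad $i$, choose an atom $j$ of weight at least $1/N$ at $X_i$, and add an atom $(u_j,Y_i)$ with mass $p_j/n^2$. The new mixture $f^\circ$ satisfies $f^\circ\ge f^*/(1+1/n)$ everywhere, and $f^\circ\gtrsim n^{-3}$ at the bad observations.

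Put $\bar f=f^*\vee(f_0/4)$. Since $\int\bar f\di y\ge1$,
\[
P_0(f_0/\bar f)\le1+\iint(f_0-\bar f)^2/\bar f\di y\di Q\le1+9h^2 .
\]
Markov's inequality and the boundedness of $f_0$ give $-\log\LR(f^\circ)\preceq1+nh^2$ w.h.p. The mixture $f^\circ$ has $N'\le2n$ atoms $(p_j^\circ,u_j^\circ,v_j^\circ)$, with $N'\preceq N+nh^2$ w.h.p. It remains to bound below, for fixed data in $\Omega_n$, the prior probability that $f\ge e^{-3/n}f^\circ$ on $\mathcal Z_n$.

Rescaling the masses does not change \eqref{eq:prior}, so we may use the jumps $J$ of a gamma process. The triples $(\log J,u,v)$ form a Poisson process with intensity $c_0\exp(-e^z)\di z\,\nu_\rho(\mathrm du)\,G_{\lambda,\tau}(\mathrm dv)$. Colour its points independently and uniformly with $N'$ colours, and impose three independent requirements.
\begin{enumerate}
\item For each $j$, exactly one point of colour $j$ lies in the cube of half-side $e^{-5L_n}$ centred at $(\log p_j^\circ,u_j^\circ,v_j^\circ)$. By $(iv)$ and the definition of $K_n$, the expected number of such points lies between $\exp\{-(\log n)^C\}$ and $c_0$. This requirement has probability at least $\exp\{-N'(\log n)^C\}$.
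\item $|\sigma-\sigma_*|\le e^{-5L_n}$. This has probability at least $\exp\{-(\log n)^C/\sigma_*\}$.
\item Among the remaining points, those with $u\in B=[0,1+4\sqrt T]^{d_x}$ have total mass at most $e^{-2T}$, and the others have total mass at most $2c_0$. These two masses are independent and are dominated by gamma variables with shapes $a_B=c_0\nu_\rho(B)\lesssim\min\{1,(\sqrt T/\rho)^{d_x}\}$ and $c_0$. This requirement has probability $\gtrsim e^{-2a_BT}$.
\end{enumerate}
Under the first two requirements, every term in the numerator and denominator of $f^\circ$ is reproduced up to a factor $e^{o(1/n)}$ on $\mathcal Z_n$. Under the third, the remaining points add at most $e^{-2T}+2c_0e^{-4T}\le2e^{-T}/n$ to the denominator. Hence $f\ge e^{-3/n}f^\circ$ on $\mathcal Z_n$, as required.
\end{proof}

\end{document}
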